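# Fair Ranking from Pairwise Comparisons: Three Rounds Are Too Few, Five Are Enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study selection of the top $k$ of $n$ items when each pair is compared at most $r$ times and the comparison probabilities are arbitrary. An estimator is *fair* if an item with a higher average winning probability is never less likely to be selected. Counting wins, although minimax optimal, is far from fair. For fixed $r$, we show that the minimax error of fair estimators at score separation $\Delta$ is of order
$$\min\{1,\ n^2(n\Delta)^{1-r}\},$$
uniformly in $k$ and down to a constant multiple of the unconstrained recovery threshold. This gives three regimes: (a) with at most three rounds, every fair estimator misses a constant fraction of the top items, even at constant separation; (b) with four rounds, the recovery threshold is $n^{-1/3}$; and (c) with five or more rounds, it is $\sqrt{\log n/n}$, the same order as without fairness.

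## 1 Introduction

Pairwise comparisons are often used to hand out something of value, such as a title, a grant or a place on a shortlist. The selection should then be accurate when the top items stand out. It should also give the better of two competitors at least as good a chance, whether or not the top items stand out. This paper asks whether these two goals are compatible when no model is assumed for the comparisons.

The first goal is well understood. Shah and Wainwright [SW15] order items by their probability of beating a uniformly random opponent. They show that counting wins recovers the top $k$ items at the smallest possible separation, up to constants, for arbitrary comparison probabilities. Later work treats active sampling [HSRW19], instance-wise guarantees [CGMS17], and sharp constants in the Bradley–Terry–Luce model [CGZ22]. The second goal comes from tournament design [Sch00, HMW18], where it has been studied under strong stochastic transitivity.

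Our question is prompted by an example in [SW15]. To explain the side conditions in their lower bound for monotone set systems, the authors observe that a blind guess avoids the $\sqrt n$ worst items with probability $1-n^{-1/2}$. We find that counting can select one of those items with probability tending to one. A fair estimator can never do worse than the guess, so it is natural to look for one with the recovery guarantee of counting.

Whether one exists depends on the number of rounds $r$ itself, and not only on the expected number of comparisons. We prove two matching results.

- **Achievability.** There is an exactly fair estimator whose error probability is $O(n^2(n\Delta)^{1-r})$.
- **Converse.** No fair estimator does better, even when only its expected Hamming error is measured.

Section 2 sets up the problem, and Section 3 states the results and compares them with earlier work. Section 4 contains the proofs, and Section 5 lists open questions.

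## 2 Background and problem formulation

### 2.1 Problem statement

We use the model of [SW15]. Item $i$ beats item $j$ with probability $M_{ij}$, where $M_{ij}+M_{ji}=1$ and $M$ is otherwise arbitrary. In each of $r$ rounds, each pair is compared with probability $p$, independently. We write $Y^\ell_{ij}=1$, $-1$ or $0$ according as $i$ beats $j$, loses to $j$, or does not meet $j$ in round $\ell$. The case $p=1$ is an $r$-fold round robin.

The score of item $i$ is $\tau_i=\frac1n\sum_jM_{ij}$. Let $\mathcal S_k^*$ be the set of the $k$ items with the highest scores, and let
$$\mathcal F_k(\Delta)=\{M:\ \tau_{(k)}-\tau_{(k+1)}\ge\Delta\},$$
where order statistics are taken in decreasing order. An estimator $\widehat{\mathcal S}$ is a possibly randomized map from the data to subsets of size $k$. Its selection probabilities are $f_i(M)=\mathbb P_M[i\in\widehat{\mathcal S}]$. We write $D_{\rm H}$ for the size of the symmetric difference of two sets.

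**Definition 1.** An estimator is *fair* if, for every $M$ and all $i,j$, the inequality $\tau_i\ge\tau_j$ implies $f_i(M)\ge f_j(M)$.

Fairness is required for every $M$, and accuracy only on $\mathcal F_k(\Delta)$. A uniformly random guess is fair.

### 2.2 The counting algorithm is not fair

The counting algorithm selects the $k$ items with the most wins. Put $\Delta=\alpha\sqrt{\log n/(npr)}$. Theorem 1 of [SW15] states the following.

- If $\alpha\ge8$, counting errs with probability at most $n^{-14}$ on $\mathcal F_k(\Delta)$.
- If $\alpha\le\frac17$, $n\ge7$ and $p\ge\frac{\log n}{2nr}$, every estimator has worst-case error probability at least $\frac17$ on $\mathcal F_k(\Delta)$.

**Example 1.** Let $p=k=1$ and $n=m^2$ with $m$ odd. Split the items into $m$ blocks of size $m$. Decide comparisons deterministically, using a regular tournament between the blocks and a regular tournament within each block. Then replace the comparisons within the first block by fair coins.

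All scores equal $\frac12$. Each item outside the first block wins exactly $r(n-1)/2$ times, and the counts in the first block average to the same number. The winner therefore lies in the first block unless all of its counts are equal, which has probability $O(m^{-1/2})$. An arbitrarily small perturbation of $M$ gives this block the strictly lowest scores. Counting then selects one of the $\sqrt n$ worst items with probability $1-O(n^{-1/4})$.

## 3 Main results

### 3.1 The minimax error of fair estimators

The error is governed by the quantity
$$\rho=\frac{n^2}{(n\Delta)^{r-1}}.$$

**Theorem 1.** *For each $r\ge1$ and $p\in(0,1]$ there are positive constants $c_0,c_1,c_2$ such that the following hold whenever $1\le k<n$ and $c_0\sqrt{\log n/n}\le\Delta\le\frac1{40}$.*

*(a) Some fair estimator satisfies*
$$\sup_{M\in\mathcal F_k(\Delta)}\mathbb P_M[\widehat{\mathcal S}\ne\mathcal S_k^*]\le c_1\rho .$$

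*(b) Conversely, every fair estimator satisfies*
$$\sup_{M\in\mathcal F_k(\Delta)}\frac{\mathbb E_M D_{\rm H}(\widehat{\mathcal S},\mathcal S_k^*)}{2\min\{k,n-k\}}\ge c_2\min\{1,\rho\}.$$

**Remarks.** First, the loss in (b) is at most the loss in (a). Exact recovery and Hamming recovery thus have the same fair minimax rate.

Second, fairness puts a polynomial floor under the error. At constant separation, the error of counting is exponentially small in $n$. The best fair error is of order $n^{3-r}$ for $r\ge3$.

Third, the exponent has an informal explanation. A step function of $\tau_i$ is a superposition of the functions $1/(z-\tau_i)$. Multiplying by $\prod_j(z-\tau_j)$, a factor common to all items, gives a polynomial of degree two in each entry of $M$. Two rounds pay for this polynomial. The other $r-2$ rounds must cancel the common factor, and they leave a Taylor remainder of order $(n\Delta)^{1-r}$ on each pair.

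For a fixed $\delta>0$, let $\Delta^*$ be the infimum of those $\Delta$ for which some fair estimator has error probability at most $\delta$ on $\mathcal F_k(\Delta)$.

**Corollary 1.** *Fix $r$, $p$ and a sufficiently small $\delta$. For large $n$, uniformly in $k$,*
$$\Delta^*\ge\tfrac1{40}\ \ (r\le3),\qquad \Delta^*\asymp n^{-1/3}\ \ (r=4),\qquad \Delta^*\asymp\sqrt{\log n/n}\ \ (r\ge5).$$

### 3.2 A single round

With one round, fairness determines the selection probabilities up to one parameter.

**Proposition 1.** *If $r=1$ and $n\ge3$, every fair estimator has $f_i=\frac kn+c(\tau_i-\frac12)$ for a constant $0\le c\le\frac{2k}{n-1}$.*

For $k=1$, even an item that always wins is selected with probability at most $2/n$. When $p=1$, the largest slope is attained by selecting the winner of one uniformly chosen match.

**Detailed comparison to related work.** Hegarty, Martinsson and Wedin [HMW18], following Schwenk [Sch00], use the condition of Definition 1 for $k=1$, but impose it only on strongly stochastically transitive matrices. They show that symmetric tournaments in which losing never helps can violate it. In that class, equal scores force equal rows. Our difficulty comes from items that have equal scores and different rows.

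Evans, Rivest and Stark [ERS19] show that selecting a maximum favors competitors with more variable performance, and they sketch a correction for comparing schools of different sizes. Example 1 is an instance of their effect. The Bernoulli races of Dughmi et al. [DHKN21] select with probabilities that depend only on unknown means, but they use an unbounded number of samples. The ranking papers [SW15, CGMS17, HSRW19, CGZ22] impose no fairness constraint. We know of no earlier recovery bounds under Definition 1.

Several of our tools have precedents. Turning an exact constraint on a power function into a divisibility statement goes back to Linnik [Lin67]. Tuples of polynomials whose differences are divisible by linear forms are familiar from [GKM98]. Our converse combines moment-matching priors [LNS99] with the integration by parts behind the van Trees inequality [GL95].

## 4 Proofs

Set $s=r-1$. Constants $c,C$ depend only on $(r,p)$ and may change from line to line. By enlarging $c_0$, we may take $n$ and $n\Delta^2/\log n$ larger than any given constant. A quantity is *negligible* if it is $O(n^{-r})$; such a quantity is $o(\rho/n)$. Reversing all outcomes and complementing the output preserves fairness, so in proving Theorem 1 we assume $k\le n/2$. Other notation is local to each subsection.

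### 4.1 Proof of Theorem 1(a)

We may assume that $\rho$ is below a small constant, since otherwise a random guess suffices. In particular $s\ge3$. Put
$$d=\frac\Delta6,\qquad N=4r,\qquad U=\frac{32N\log n}{d},\qquad \sigma=\frac{d}{64N\sqrt{\log n}} .$$
Note that $n\sigma^2$ exceeds any given constant.

**Functions with divisible differences.** Let $O$ have density $\kappa^\circ(o)\propto(1-64o^2/d^2)_+^{2Ns}$, and let $\phi_\varsigma$ be the $N(0,\varsigma^2)$ density. For $\varsigma\in[\sigma/\sqrt2,\sigma]$ and $|u|\le U$, define
$$\kappa_u(z)=e^{\sigma^2u^2/2}\,\mathbb E\big[e^{uO}\phi_\varsigma(z-O-\sigma^2u)\big].$$
The function $\kappa:=\kappa_0$ is a probability density. When $\varsigma=\sigma$, we have $\kappa_u(z)=e^{uz}\kappa(z)$.

Consider $v\in\mathbb R^n$ with $\operatorname{gap}(v):=v_{(k)}-v_{(k+1)}\ge2d$. Put $t=v_{(k)}-d$, $\epsilon_j=\operatorname{sign}(v_j-t)$ and $d_j=|v_j-t|\ge d$. Call item $j$ *high* if $\epsilon_j=1$ and *low* otherwise. For $y,\xi\in\mathbb C^n$, define a function and a measure on $\mathbb R$ by
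$$\gamma_j(u)=-\epsilon_je^{-d_j|u|}\kappa_u(v_j-\xi_j)\,\mathbf 1\{0\le\epsilon_ju\le U\},$$
$$\Gamma_j=\kappa(v_j-\xi_j)\,\delta_0-e^{-d_jU}\kappa_{\epsilon_jU}(v_j-\xi_j)\,\delta_{\epsilon_jU}+(\xi_j-y_j)\gamma_j .$$

On piecewise continuous, compactly supported functions, define
$$L_0g=-g(0+),\qquad L_+g=d\int_0^\infty g,\qquad L_-g=d\int_{-\infty}^0g,$$
and set $L^{(1)}=L_0+\lambda L_+$ and $L^{(2)}=L_0+\frac1{32}(L_++L_-)$. Let
$$\mathcal L_v=\mathbf 1\{\operatorname{gap}(v)\ge4d\}\,L^{(1)}+\vartheta\,\mathbf 1\{\operatorname{gap}(v)\ge2d\}\,L^{(2)} .$$
Here $\lambda=C_1\rho$ and $\vartheta=C_2\rho k/n$, with $C_1,C_2$ chosen below. Since $\rho$ is small, we may assume $\lambda,\vartheta\le\frac1{32}$.

For a set $I$ of one or two items, let
$$H_I(y,\xi)=\int\mathcal L_v\Big(\mathop{\ast}_{i\in I}\gamma_i\ \ast\mathop{\ast}_{j\notin I}\Gamma_j\Big)\,dv,$$
where $\ast$ denotes convolution. This function is entire and is affine in each $y_j$. It is unchanged when the same real number is added to every coordinate of $y$ and $\xi$.

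When $\varsigma=\sigma$, direct integration gives
$$\int e^{u(z-t)}\,\Gamma_j(du)=(z-y_j)\int e^{u(z-t)}\gamma_j(u)\,du\qquad(z\in\mathbb C).$$
Uniqueness of Laplace transforms then yields
$$H_i-H_j=(y_i-y_j)H_{ij}.\tag{1}$$

**The estimator.** For an edge $e=(a,b)$ with $a<b$, put $x_e=M_{ab}-\frac12$. Let $\mathsf s$ be the linear map with $\mathsf s(x)_a=\tau_a-\frac12$. Taking $\varsigma=\sigma$, define $G_I(\eta,\zeta)=H_I(\mathsf s(\eta),\mathsf s(\zeta))$.

Let $\mathcal T_x$ and $\mathcal U_Y$ be the products over edges of the functionals
$$\eta_e^l\zeta_e^m\mapsto\mathbf 1\{m<s\}\,x_e^{l+m}\qquad\text{and}\qquad\eta_e^l\zeta_e^m\mapsto\mathbf 1\{m<s,\ l+m\le r\}\prod_{\ell\le l+m}\frac{Y_e^\ell}{2p},$$
respectively. Thus $\mathcal T_x$ truncates the Taylor series in each $\zeta_e$ and then sets $\eta=\zeta=x$.

The function $G_i$ has degree at most two in each $\eta_e$, and $2+(s-1)=r$. Hence $\mathbb E\,\mathcal U_YG_i=\mathcal T_xG_i$. Define
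$$\hat g_i=\mathcal U_YG_i+\frac\rho n\,\mathsf s\Big(\frac{Y^1}{2p}\Big)_i .$$
By (1),
$$\mathbb E\hat g_i-\mathbb E\hat g_j=(\tau_i-\tau_j)\big(\mathcal T_xG_{ij}+\rho/n\big).\tag{2}$$

**Lemma 1.** *The constants $C_1,C_2$ can be chosen so that the following hold.*

*(i) For every $M$ and all $i\neq j$, we have $\mathcal T_xG_{ij}\ge-\rho/n$.*

*(ii) For every $Y$ there are weights $q_T\ge0$ on the $k$-sets $T$, of total mass at most one, such that $q_i=\sum_{T\ni i}q_T$ satisfies*
$$|\hat g_i-q_i|\le C_3\rho\,(q_i+k/n).$$
*Moreover, $\mathbb E_M[1-q_{\mathcal S_k^*}]$ is negligible for $M\in\mathcal F_k(\Delta)$.*

We prove the lemma below. Let $\bar g$ be the average of the $\hat g_i$. Part (ii) gives
$$-(1+3C_3\rho)\tfrac kn\le\hat g_i-\bar g\le(1+8C_3\rho)(1-\tfrac kn).$$
The vector with entries $\hat f_i=\frac kn+(1-8C_3\rho)(\hat g_i-\bar g)$ therefore lies in $\mathcal P=\{q\in[0,1]^n:\sum_iq_i=k\}$, the convex hull of the indicators of $k$-sets.

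Let $T$ index the $k$ largest entries of $\hat f$, and put $\varepsilon=\|\hat f-\mathbf 1_T\|_\infty$. Then $\hat f=(1-\varepsilon)\mathbf 1_T+\varepsilon h$ for some $h\in\mathcal P$. The estimator outputs $T$ with probability $1-\varepsilon$. Otherwise it outputs a random $k$-set with inclusion probabilities $h$.

Since $f_i=\mathbb E\hat f_i$, equation (2) and part (i) show that this estimator is fair. If $\|\hat f-\mathbf 1_{\mathcal S_k^*}\|_\infty<\frac12$, then $T=\mathcal S_k^*$. On $\mathcal F_k(\Delta)$, the error probability is thus at most
$$2\,\mathbb E\|\hat f-\mathbf 1_{\mathcal S_k^*}\|_\infty\le4\,\mathbb E[1-q_{\mathcal S_k^*}]+C\rho\le C\rho .$$
This proves part (a), given Lemma 1.

#### 4.1.1 Proof of Lemma 1

We use three auxiliary results, proved at the end of this subsection. A *correction operator* is an operator
$$\mathcal D=\prod_e\Big(1+\sum_{l+m\ge s}c_{e,l,m}\,\partial_{\eta_e}^l\partial_{\zeta_e}^m\Big),\qquad|c_{e,l,m}|\le\frac{C^{l+m}}{\sqrt{(l+m)!}} .$$

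**Lemma 2.** *There is a correction operator with $\mathcal T_xG_{ij}=(\mathcal DG_{ij})(x,x)$. There is also a constant $K$ such that*
$$\mathcal U_YG_i=\mathbb E\big[(\mathcal D\widetilde G_i)(X,X)\mid Y\big].$$
*Here $\widetilde G_i$ is defined with $\varsigma^2=\sigma^2-K/n$, and the correction operator depends on $(X,Y)$. Unconditionally, the $X_e$ are independent real variables, bounded by a constant, with means $x_e$.*

Put $\mu_m=d^{-m}$ for $m\le s$ and $\mu_m=d^{-s}(\sqrt m/\sigma)^{m-s}$ for $m>s$. Note that $\mu_{m-1}\le d\mu_m$.

**Lemma 3.** *There are functions $\Lambda,\Lambda^\circ\ge1$ such that, for all real $z$, $m\ge0$ and $|u|\le U$,*
$$|\kappa_u^{(m)}(z)|\le\kappa(z)\Lambda(z)\,C^m\mu_m\,e^{d|u|/2},\qquad\kappa_u(z)\le\kappa(z)\Lambda^\circ(z)\,e^{d|u|/2}.$$
*If $z$ has density $\kappa$, then $\mathbb E\Lambda(z)^{2N}\le C$ and $\mathbb P[\Lambda^\circ(z)>2\text{ or }|z|>d/2]\le4n^{-2N}$.*

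Consider nonzero arrays $(m_{ab})_{a\ne b}$ of nonnegative integers in which each $m_e=m_{ab}+m_{ba}$ is zero or at least $s$. Put $m_a=\sum_bm_{ab}$, and call $a$ *touched* if $m_a>0$. For a constant $A$ and nonnegative numbers $\Lambda_a$, let
$$S=\sum_{\text{arrays}}\ \prod_e\frac{(A/n)^{m_e}}{\sqrt{m_e!}}\prod_{a\text{ touched}}\Lambda_a\mu_{m_a}.$$
Let $S_T$ be the part of this sum over arrays that touch the set $T$.

**Lemma 4.** *If $\frac1n\sum_a\Lambda_a$ is bounded by a constant, then $S\le C\rho$. If every $\Lambda_a$ is bounded by a constant, then $S_T\le C\rho|T|/n$. In the latter case, the sum remains finite when all values of $m_e$ are allowed.*

**Expansion.** Fix a correction operator and a real point $\eta=\zeta$, so that $y=\xi$ is real. The following applies to either value of $\varsigma$.

Put $z_j=v_j-\xi_j$. Divide $\gamma_j$, $\Gamma_j$ and their derivatives by $\kappa(z_j)$. The integral over $v$ then becomes an expectation over independent $z_j$ with density $\kappa$. Take $\Lambda_a=\Lambda(z_a)$ in the definition of $S$.

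Use the coordinates $\xi$ and $w=\xi-y$. Each edge derivative is a sum of at most four derivatives at the endpoints of the edge, with coefficients $\pm1/n$. Group the terms of $\mathcal D$ by the number $m_{ab}$ of derivatives from edge $\{a,b\}$ that fall on $a$. At $w=0$, Lemma 3 bounds the factors as follows.

- A derivative of order $m$ of $\gamma_i$ is at most $\Lambda_iC^m\mu_me^{-d_i|u|/2}$ in absolute value. For $m=0$, we may replace $\Lambda_i$ by $\Lambda^\circ(z_i)$.
- A derivative of order $m$ of $\Gamma_a$ with no $w$-derivative consists of two atoms. The atom at $0$ has mass at most $\Lambda_aC^m\mu_m$, and mass exactly one if $m=0$. The *far* atom has mass at most $\Lambda_aC^m\mu_me^{-Ud/2}$.
- With one $w$-derivative, it is a function supported on $\{\epsilon_au\ge0\}$ and bounded by $\Lambda_aC^m\mu_m\cdot\frac d2e^{-d|u|/2}$. With more, it is zero.

The *main term* is $\ast_{i\in I}\gamma_i$. The *far terms* are those that use a far atom. We call the remaining terms *corrections*.

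Call $v$ *good* if $|z_j|\le d/2$ and $\Lambda^\circ(z_j)\le2$ for all $j$, and $\frac1n\sum_j\Lambda_j\le\mathbb E\Lambda+1$. By Lemma 3 and the Marcinkiewicz–Zygmund inequality, $v$ is good with probability $1-O(n^{-N})$.

For a suitable constant $A$, the main term and the corrections together contribute at most $Cd^{-1}(1+S)\prod_{i\in I}\Lambda_i$ under each of $L_0,L_\pm$. This bound has $L^2$ norm at most $C/d$, by Minkowski's inequality, independence and Lemma 4. The contribution of bad $v$ is therefore negligible.

The far terms obey the same bound multiplied by $\prod_a(1+\Lambda_ae^{-Ud/2})-1$. Expanding this product and using independence, their expectation is at most $Cd^{-1}ne^{-Ud/2}$, which is also negligible.

It remains to consider good $v$ with $\operatorname{gap}(v)\ge2d$. For these, $S\le C\rho$, and the high items form the top-$k$ set $T$ of $\xi$, which does not depend on $v$. Define $\beta_i=1$ and
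$$\beta_{ij}=\begin{cases}d/(d_id_j)&\text{if }\epsilon_i=\epsilon_j,\\ 1/(d_i+d_j)&\text{otherwise.}\end{cases}$$
We claim that the corrections contribute at most
$$C\beta_IS\ \text{ under }L_0,L_\pm,\qquad\text{and}\qquad C\beta_IS_T\ \text{ under }L^{(1)}\text{ if all of }I\text{ is low}.\tag{3}$$

For $L_\pm$, multiply the $L^1$ norms of the factors and use $d/(d_id_j)\le2/(d_i+d_j)$. For $L_0$, use the supremum norm of one factor and the $L^1$ norms of the others. If $I=\{i\}$, the factor to single out is that of $i$. If $I=\{i,j\}$, single out any non-atomic factor from outside $I$. If there is none, only the factors of $i$ and $j$ remain. Their convolution vanishes at $0$ when $\epsilon_i=\epsilon_j$, and otherwise it is controlled by $\int_0^\infty e^{-(d_i+d_j)u/2}du$.

For the second bound in (3), suppose that all of $I$ is low and no high item is touched. The convolution is then supported on $(-\infty,0]$, so $L_0$ and $L_+$ annihilate it. This proves (3).

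**Proof of (i).** Here $\varsigma=\sigma$. On its support, the normalized $|\gamma_i(u)|$ equals $e^{-d_i|u|+uz_i}$, which lies between $e^{-3d_i|u|/2}$ and $e^{-d_i|u|/2}$. The functionals therefore take the following values on $\gamma_i*\gamma_j$.

- If both items are high, $L_0=L_-=0$ and $L_+\ge\beta_{ij}/4$.
- If both are low, $L_0=L_+=0$ and $L_-\ge\beta_{ij}/4$.
- Otherwise, $L_0\ge\beta_{ij}/2$ and $|L_+|+|L_-|\le8\beta_{ij}$.

Now add the corrections, using (3) and $S\le C\rho$. Since $\rho$ is small, the total under $L^{(2)}$ is at least $\beta_{ij}/256$ in every case. If $C_1$ is large, the total under $L^{(1)}$ is nonnegative unless both items are low.

Suppose that both are low. If no good $v$ has gap at least $4d$, then $L^{(1)}$ does not contribute. Otherwise every good $v$ has gap at least $2d$. As $v$ ranges over the good vectors, each $d_j\ge d$ varies by at most $2d$. So $\beta_{ij}$ stays within a factor of nine of a fixed number $\beta$.

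By (3), independence and Lemma 4, the contribution of $L^{(1)}$ is at least $-C\beta\,\mathbb ES_T\ge-C\beta\rho k/n$. The contribution of $\vartheta L^{(2)}$ is at least $c\vartheta\beta$. Their sum is nonnegative when $C_2$ is large.

In all cases, $\mathcal T_xG_{ij}$ is nonnegative up to a negligible error. This proves (i).

**Proof of (ii).** On the main term, $L_0\gamma_i=\mathbf 1\{i\in T\}$ and $|L_\pm\gamma_i|\le4$, with $L_+\gamma_i=0$ for low $i$. Let $\pi(\xi)$ be the probability that $v$ is good and has gap at least $4d$. By (3) and Lemma 4, at $\xi=\mathsf s(X)$ we have
$$(\mathcal D\widetilde G_i)(X,X)=\pi(\xi)\,\mathbf 1\{i\in T(\xi)\}\,(1+O(\rho))+O(\rho k/n).$$
Set $q_T=\mathbb E[\pi(\xi)\mathbf 1\{T(\xi)=T\}\mid Y]$. The bound on $|\hat g_i-q_i|$ follows from Lemma 2.

By Hoeffding's inequality, $\|\mathsf s(X)-\mathsf s(x)\|_\infty\le d/2$ except with negligible probability. Suppose that this holds and that $M\in\mathcal F_k(6d)$. Then $T(\xi)=\mathcal S_k^*$, and every good $v$ has gap at least $4d$. Hence $\mathbb E[1-q_{\mathcal S_k^*}]$ is negligible. ∎

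#### 4.1.2 Proof of Lemma 2

By Cauchy's formula, each edge factor of $\mathcal T_x$ or $\mathcal U_Y$ is integration against a complex measure on $\mathbb C^2$ with bounded support and bounded total variation. For $\mathcal T_x$, call this measure $\nu_e$ and put $X_e=x_e$.

For $\mathcal U_Y$, let $W$ have independent $N(0,K)$ entries. The covariance of $\mathsf s(W)$ is $\frac Kn(I_n-\frac1n\mathbf 1\mathbf 1^T)$. By translation invariance, replacing it with $\frac KnI_n$ does not change the expectation of $H_i$. A common shift of $y_j$ and $\xi_j$ leaves $\xi_j-y_j$ fixed, and averaging over it raises $\varsigma^2$ by $K/n$. Thus
$$G_i(\eta,\zeta)=\mathbb E\,\widetilde G_i(\eta+W,\zeta+W).$$

Let $\nu_e$ be the edge measure of $\mathcal U_Y$ convolved with the law of $(W_e,W_e)$. For $l+m=j<s$,
$$\int\eta^l\zeta^m\,d\nu_e=\sum_{i\le j}\binom ji\,\mathbb EW_e^{j-i}\prod_{\ell\le i}\frac{Y_e^\ell}{2p}.$$
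After division by $K^{j/2}$, these numbers converge to the standard Gaussian moments as $K\to\infty$, uniformly in $Y$.

The $s$-point Gauss–Hermite rule has positive weights, and weights on its nodes are linear functions of the moments of orders $0,\dots,s-1$. So for a large constant $K$, the numbers above are the moments of a probability law on those nodes scaled by $\sqrt K$. Given $Y$, draw each $X_e$ independently from this law. The law depends only on $Y_e$ and has mean $Y_e^1/(2p)$, so $X$ has the stated properties.

In both cases, write $\nu_e=P_e+R_e$, where $P_e$ is the law of $(X_e,X_e)$ given $Y$. The measure $R_e$ annihilates polynomials of degree below $s$. Multiply out $\bigotimes_e(P_e+R_e)$, and in each factor $R_e$ expand the integrand about $(X_e,X_e)$. This gives the asserted formulas, with
$$c_{e,l,m}=\frac1{l!\,m!}\int(\eta-X_e)^l(\zeta-X_e)^m\,dR_e .$$
These coefficients obey the required bound because $|R_e|$ has Gaussian tails. The series converge absolutely, by the bounds on the factors in Section 4.1.1 and the last assertion of Lemma 4. ∎

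#### 4.1.3 Proof of Lemma 3

Write $z=O+\varsigma Z$ with $Z$ standard normal and independent of $O$. Put
$$B=\max_{l\le s}\frac{d^l\,|(\kappa^\circ)^{(l)}(O)|}{\kappa^\circ(O)},\qquad V=e^{U(2\sigma|Z|-d/8)},\qquad\varepsilon=\frac1{32N}.$$
Since $B\le C(1-64O^2/d^2)^{-s}$, we have $\mathbb EB^{2N}\le C$. Since $U\sigma^2=d/(128N)$, we have $\mathbb EV^q\le2e^{-qUd/16}=2n^{-2Nq}$ for $1\le q\le4N$.

In the convolution defining $\kappa_u$, place $l=\min\{m,s\}$ derivatives on $\kappa^\circ(o)e^{uo}$. Relative to $\kappa^\circ$, the result is at most
$$B(d^{-1}+|u|)^le^{d|u|/8}\le CBd^{-l}e^{d|u|/4}.$$

Place the other $j=m-l$ derivatives on the Gaussian factor, and put $h=\sigma^2u/\varsigma$, so that $\sigma|u|\le|h|\le\sqrt2\sigma|u|$. Relative to $\phi_\varsigma(\varsigma Z)$, and including the prefactor $e^{\sigma^2u^2/2}$, the result is at most $\varsigma^{-j}|\mathrm{He}_j(Z-h)|e^{|hZ|}$. The Hermite polynomials satisfy
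$$|\mathrm{He}_j(x)|\le(|x|+\sqrt j)^j\le(C\sqrt j)^je^{\varepsilon x^2}.$$
Also $2\varepsilon h^2\le d|u|/8$ and $e^{|hZ|}\le e^{d|u|/8}(1+V)$. The two pointwise bounds therefore hold with
$$\Lambda(z)=C\,\mathbb E\big[B(1+V)e^{2\varepsilon Z^2}\mid z\big],\qquad\Lambda^\circ(z)=1+\mathbb E[V\mid z].$$

The moment bound follows from the Jensen and Cauchy–Schwarz inequalities. The probability bound follows from Markov's inequality, because $|z|>d/2$ implies $V>1$. ∎

#### 4.1.4 Proof of Lemma 4

Apart from the $\Lambda_a$, the weights are invariant under relabeling of the items. By Maclaurin's inequality, $S$ can only increase if every $\Lambda_a$ is replaced by the average. When the $\Lambda_a$ are equal, the arrays that touch $T$ carry at most a fraction $\ell|T|/n\le2^\ell|T|/n$ of the weight of the arrays with $\ell$ touched items. A constant factor per touched item can be absorbed into $A$. It therefore suffices to bound $S$ when all $\Lambda_a=1$.

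Let $D$ take the value $\sqrt m/\sigma$ with probability $2^{-m}(d\sqrt m/\sigma)^{-s}$ for each $m>s$, and the value $1/d$ otherwise. Then $\mu_m\le2^m\mathbb ED^m$. Take independent copies $D_a$ and put $\chi_{ab}=4A\max\{D_a,D_b\}/n$. Then
$$1+S\le\mathbb E\prod_{a<b}\Big(1+\sum_{m\ge s}\frac{\chi_{ab}^m}{\sqrt{m!}}\Big).$$

By Cauchy–Schwarz, $\sum_{m\ge0}\chi^m/\sqrt{m!}\le\sqrt2e^{\chi^2}$. Each factor is thus at most $\exp(C\min\{\chi_{ab}^2,\chi_{ab}^s\})$, and
$$1+S\le\Big(\mathbb E\exp\big(Cn\min\{(D/n)^2,(D/n)^s\}\big)\Big)^n\le\Big(1+Cn^{1-s}\,\mathbb E\big[D^se^{CD^2/n}\big]\Big)^n .$$
Since $n\sigma^2$ is large, the last expectation is at most $Cd^{-s}$. Hence $S\le e^{C\rho}-1\le C\rho$.

If all values of $m_e$ are allowed, bound each factor by $\sqrt2e^{\chi_{ab}^2}$. The sum is then finite because $\mathbb Ee^{CD^2/n}<\infty$. ∎

### 4.2 Proof of Theorem 1(b)

The converse rests on a drop in polynomial degree.

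**Lemma 5.** *For a fair estimator and distinct items $i,a,b$, the quotient $(f_a-f_b)/(\tau_a-\tau_b)$ is a polynomial in $M$. So is*
$$D_{iab}=\frac{(\tau_a-\tau_b)f_i+(\tau_b-\tau_i)f_a+(\tau_i-\tau_a)f_b}{(\tau_a-\tau_b)(\tau_i-\tau_a)(\tau_i-\tau_b)},$$
*and its degree in $M_{ab}$ is at most $r-2$.*

*Proof.* Each $f_j$ is a polynomial of degree at most $r$ in each free entry of $M$. By fairness, $f_a-f_b$ vanishes on a relatively open part of the hyperplane $\tau_a=\tau_b$, and hence on all of it. This gives the first claim.

The numerator of $D_{iab}$ consequently vanishes on the three distinct hyperplanes defined by the denominator, so the denominator divides it. In $M_{ab}$, the numerator has degree at most $r+1$ and the denominator has degree three. ∎

An estimator may ignore rounds, and $\mathcal F_k(\Delta)$ shrinks as $\Delta$ grows. For $r\le3$ it therefore suffices to treat $r=3$ and $\Delta=\frac1{40}$. So assume $s\ge2$, with $\Delta=\frac1{40}$ if $s=2$. Let $\delta$ be the left side of the inequality in part (b).

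**A prior on matrices.** Fix a smooth density $\varphi$ supported on $[-\frac14,\frac14]$ with finite Fisher information, and put $\psi=-\varphi'/\varphi$. Assign values $v_j$ to the items as follows.

- There are $k$ items with value $t_0=0$. Call one of them item $0$.
- Items $1$ and $2$ have values $t_1=-4\Delta$ and $t_2=-6\Delta$.
- Two sets $A,B$ of size $\lfloor n/8\rfloor$ have values $v_a=(-2+o_a)\Delta$ and $v_b=(-8+o_b)\Delta$. The offsets $o_j$ are independent with density $\varphi$.
- The remaining items, at least $n/5$ in number, have value $-\Delta$.

Set $M_{ij}=\frac12+v_i-v_j+x_{ij}$. Here $x$ is antisymmetric, bounded by $\frac14$, and zero except between $A$ and $B$. Only differences of scores matter below, so we measure scores relative to item $0$. Then $\tau_j=v_j+\xi_j$, where $\xi_j=\frac1n\sum_lx_{jl}$.

On the grid of points $(l-s/2)/(2s)$, $0\le l\le s$, let $\omega$ take the values $(-1)^{s-l}2^{-s}\binom sl$. Summation against $\omega$ annihilates polynomials of degree below $s$. Put $\chi=1/(\sqrt n\Delta)\le1$, and draw $\theta$ and $(\alpha_j)_{j\in A\cup B}$ independently from $\varphi$. Given these, draw the entries $x_e$, for $e=(a,b)\in A\times B$, independently from the probability mass functions
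$$\pi_e(x)=|\omega(x)|+\omega(x)\big(\theta+\chi(\alpha_a+\alpha_b)x\big).$$

Put $Z_e=\omega(x_e)/\pi_e(x_e)$, so that $|Z_e|\le2$. For any bounded function $g$ of $x$ and the offsets, integration by parts gives
$$\sum_e\mathbb E[Z_eg]=\mathbb E[\psi(\theta)g],\qquad\sum_{e\ni j}\mathbb E[Z_ex_eg]=\chi^{-1}\,\mathbb E[\psi(\alpha_j)g].\tag{4}$$

The mean of $\pi_e$ is zero if $s\ge3$, and is $O(n^{-1/2})$ if $s=2$. Let $\mathcal E$ be the event $\max_j|\xi_j|\le\Delta/2$. By Hoeffding's inequality, $\mathbb P[\mathcal E^c]$ is below any prescribed power of $1/n$ when $c_0$ is large. All the variables below have polynomially bounded second moments, so their contributions from $\mathcal E^c$ are negligible.

On $\mathcal E$ we have $M\in\mathcal F_k(\Delta)$. The top $k$ items are tied, and so are the next $n/5$ or more. Fairness therefore gives
$$f_0\ge1-\delta,\qquad f_j\le3\delta\quad(j\notin\mathcal S_k^*).\tag{5}$$

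**An exact identity.** Fix a smooth function $h$ with $h(z)=1/z$ for $|z|\ge\Delta$ and $|h^{(j)}|\le C\Delta^{-1-j}$ for $j\le2s$. Let $(\nu_0,\nu_1,\nu_2)=(1,-3,2)$, so that $\sum_i\nu_i=\sum_i\nu_it_i=0$. Define $R(t)=\sum_i\nu_ih(t_i-t)$ and
$$K_{i,e}=\Big(1+\frac{x_e}nh(t_i-\tau_a)\Big)\Big(1-\frac{x_e}nh(t_i-\tau_b)\Big),\qquad J_e=\frac{x_e}n\Big(1-\frac{x_e}nh(\tau_a-\tau_b)\Big).$$

Fix everything except $x=x_e$, and suppose that $\mathcal E$ holds for some value of $x$. Then $\tau_a\in[-3\Delta,-\Delta]$ and $\tau_b\in[-9\Delta,-7\Delta]$ for all $|x|\le\frac14$. So $h(z)=1/z$ wherever it appears in $K_{i,e}$, $J_e$, $R(\tau_a)$ and $R(\tau_b)$.

Let $Q_i(x)=(t_i-\tau_a)(t_i-\tau_b)$, and let $\ell$ be the affine function with $\ell(\tau_a)=f_a$ and $\ell(\tau_b)=f_b$. Then
$$K_{i,e}=Q_i(0)/Q_i(x)\qquad\text{and}\qquad K_{i,e}\,(f_i-\ell(t_i))=Q_i(0)\,D_{iab}.$$
By Lemma 5, summation against $\omega$ annihilates the last expression.

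Partial fractions show that
$$\Big(1+\frac{x/n}{t-\tau_a}\Big)\Big(1-\frac{x/n}{t-\tau_b}\Big)\ell(t)-J_e\Big(\frac{f_a}{t-\tau_a}-\frac{f_b}{t-\tau_b}\Big)$$
is affine in $t$, so the weights $\nu_i$ annihilate it. Combining the two facts,
$$\sum_x\omega(x)\Big[\sum_i\nu_iK_{i,e}f_i-J_e\big(R(\tau_a)f_a-R(\tau_b)f_b\big)\Big]=0 .$$

Average this identity over the prior, sum over $e$, and apply (4). Up to a negligible error,
$$\sum_{i=0}^2\nu_i\,\mathbb E[W_if_i]=\mathbb E\sum_{a\in A}V_a(\tau_a)f_a-\mathbb E\sum_{b\in B}V_b(\tau_b)f_b,\tag{6}$$
where
$$\begin{aligned}
W_i&=\psi(\theta)+\sum_a\frac{\psi(\alpha_a)}{n\chi}h(t_i-\tau_a)-\sum_b\frac{\psi(\alpha_b)}{n\chi}h(t_i-\tau_b)-\frac1{n^2}\sum_eZ_ex_e^2\,h(t_i-\tau_a)h(t_i-\tau_b),\\
V_a(t)&=R(t)\Big[\frac{\psi(\alpha_a)}{n\chi}-\frac1{n^2}\sum_bZ_{ab}x_{ab}^2\,h(t-\tau_b)\Big],\\
V_b(t)&=R(t)\Big[\frac{\psi(\alpha_b)}{n\chi}-\frac1{n^2}\sum_aZ_{ab}x_{ab}^2\,h(\tau_a-t)\Big].
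\end{aligned}$$
Put $\Omega_A=\sup_t\big|\sum_aV_a(\tau_a)\mathbf 1\{\tau_a\ge t\}\big|$, and define $\Omega_B$ in the same way.

**Lemma 6.** *We have $\mathbb EW_0\ge c\rho$. Each of $\mathbb E|W_i|$, $\mathbb E[\Omega_A\mathbf 1_{\mathcal E}]$ and $\mathbb E[\Omega_B\mathbf 1_{\mathcal E}]$ is at most $C(1+\rho)$.*

By fairness, each set $\{a:f_a>u\}$ has the form $\{a:\tau_a\ge t\}$. Integrating over $u\in[0,3\delta]$ shows that $|\sum_aV_a(\tau_a)f_a|\le3\delta\,\Omega_A$ on $\mathcal E$, and likewise for $B$. Equations (5) and (6), together with Lemma 6, now give
$$c\rho\le\mathbb EW_0\le C\delta(1+\rho)+O(n^{-r}).$$
Hence $\delta\ge c_2\min\{1,\rho\}$. This proves part (b), given Lemma 6.

#### 4.2.1 Proof of Lemma 6

**The mean.** By (4), $\mathbb EW_0=\sum_e\mathbb E\sum_x\omega(x)K_{0,e}$. When $\mathcal E$ holds for some value of $x_e$, the inner sum is a positive constant times $Q_0(0)\,(1/Q_0)^{(s)}(x^*)$ for some $|x^*|\le\frac14$. Partial fractions give
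$$(1/Q_0)^{(s)}=\frac{s!\,n^{-s}}{|\tau_a|+|\tau_b|}\Big(|\tau_a|^{-s-1}+(-1)^s|\tau_b|^{-s-1}\Big).$$
Since $\Delta\le|\tau_a|\le3\Delta$ and $7\Delta\le|\tau_b|\le9\Delta$, the inner sum is at least $c(n\Delta)^{-s}$. Summing over the edges gives $\mathbb EW_0\ge c\rho$.

**Two second-moment bounds.** By Taylor's theorem, for $j\in\{1,2\}$,
$$\Big|\sum_x\omega(x)x^jg(x)\Big|\le C\,\|g^{(s-j)}\|_\infty .\tag{7}$$

Let $g_a$ be fixed functions whose derivatives of each order $j\le2s$ are bounded by $C\Delta^{-1-j}$. Then
$$\mathbb E\Big(\sum_a\frac{\psi(\alpha_a)}{n\chi}g_a(\xi_a)\Big)^2\le C(1+\rho^2).\tag{8}$$
Indeed, given $\theta$ and $(\alpha_b)_{b\in B}$, the summands are independent with variances at most $C/(n\chi\Delta)^2=C/n$. By the conditional form of (4) and by (7), each has mean $O(\Delta^{-1}(n\Delta)^{1-s})=O(\rho/n)$. The same bound holds for $B$.

Next let $F\subseteq A\times B$, and let $g_e$ be fixed functions whose partial derivatives of each order $j\le2s$ are bounded by $C\Delta^{-2-j}$. Then
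$$\mathbb E\Big(\frac1{n^2}\sum_{e\in F}Z_ex_e^2\,g_e(\xi_a,\xi_b)\Big)^2\le C\Big(\frac{|F|}{n^2}+\frac{|F|^2\rho^2}{n^4}\Big).\tag{9}$$
To see this, expand the square of the sum. Each diagonal term is at most $C\Delta^{-4}\le Cn^2$. For $e\ne e'$, apply (7) in both $x_e$ and $x_{e'}$ to the product $g_eg_{e'}$. The expectation of that term is at most $C\Delta^{-4}(n\Delta)^{-2(s-2)}=C\rho^2$.

Applying (8) and (9) conditionally on the offsets gives $\mathbb E|W_i|\le C(1+\rho)$.

**The suprema.** Condition on everything except $(o_a)_{a\in A}$. The functions $V_a$ are then fixed. The $\tau_a$ are independent, with densities $\varphi_a(t)=\Delta^{-1}\varphi\big(2+(t-\xi_a)/\Delta\big)$.

Center the summands in $\Omega_A$, symmetrize, and apply Doob's $L^2$ inequality in the order of the $\tau_a$. The conditional expectation of $\Omega_A$ is at most
$$4\Big(\sum_a\int V_a^2\varphi_a\Big)^{1/2}+\int\Big|\sum_aV_a(t)\varphi_a(t)\Big|\,dt .$$

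Applying (9) to one row at a time gives $\sum_a\mathbb EV_a(\tau_a)^2\le C(1+\rho^2/n)$. This bounds the expectation of the first term.

On $\mathcal E$, the second integrand vanishes outside $[-3\Delta,-\Delta]$. For each $t$, the sum inside it is $R(t)=O(1/\Delta)$ times the difference of two sums of the forms (8) and (9). Its expected absolute value is therefore at most $C(1+\rho)/\Delta$. Integrating over $t$ gives $\mathbb E[\Omega_A\mathbf 1_{\mathcal E}]\le C(1+\rho)$. The argument for $\Omega_B$ is the same. ∎

### 4.3 Proofs of Corollary 1 and Proposition 1

The fair minimax error is nonincreasing in $\Delta$. For $r\le3$ we have $\rho\ge1$, and for $r=4$ we have $\rho=1/(n\Delta^3)$. These two cases of the corollary follow from Theorem 1. For $r\ge5$ and $\Delta=c_0\sqrt{\log n/n}$, we have $\rho=O(1/\log^2n)$, which gives the upper bound on $\Delta^*$. The lower bound is the result of [SW15] quoted in Section 2.2.

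For the proposition, Lemma 5 with $r=1$ gives $D_{iab}=0$. The polynomial $(f_a-f_b)/(\tau_a-\tau_b)$ is therefore the same for all pairs $a,b$. It has degree zero in $M_{ab}$ for each pair, so it is a constant $c$, which is nonnegative by fairness. The formula for $f_i$ follows from $\sum_if_i=k$. Requiring $f_i\ge0$ at $\tau_i=\frac1{2n}$ gives $c\le\frac{2k}{n-1}$. ∎

## 5 Discussion

We have determined, up to constants, the minimax error of fair top-$k$ selection with a fixed number of rounds. Fairness rules out consistent recovery with three rounds, raises the threshold to $n^{-1/3}$ with four, and changes it by at most a constant factor with five.

Several questions remain. Our constants depend on $r$ and $p$, so the theorem does not give sharp rates when these vary with $n$. Our estimator uses $p$ and $\Delta$, and we do not know a polynomial-time implementation. The converse uses exact fairness, and it would be useful to know how the rate changes when small violations are tolerated. Finally, Definition 1 concerns single items. In the spirit of the monotone set systems of [SW15], one could require that replacing an item by a better one never lowers the probability of an output set. Our converse applies to that stronger requirement, but for $1<k<n-1$ we do not know whether five rounds suffice.
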